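# ONE RADIUS SUFFICES: A SHORT CONVERGENCE PROOF FOR LOVA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lova is an adaptive optimizer that stores a single momentum buffer. Its main guarantee is an $\mathcal O(T^{-1/4}\ln T)$ bound on the expected squared gradient for smooth nonconvex objectives, valid for every $\beta_2\in(0,1)$ and free of $1/\epsilon$. We prove this guarantee, with explicit constants, by one induction and one summation. The idea is to track a radius that bounds the momentum error along a whole step. Smoothness is then used only once, and the descent lemma, the weighted Young inequalities and the unrolling of the momentum all become unnecessary. A few more lines give the original bound term by term, with a constant logarithmic in $1/\epsilon$. A separate example shows that the constant in this termwise form cannot be independent of both $\epsilon$ and the smoothness parameter.

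## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) stores two moving averages for each parameter. Lova (Anonymous, 2026) keeps only the first and builds its denominator from the momentum $\mathbf m_t$ and the current stochastic gradient $\mathbf g_t$. With $\mathbf m_0=0$ and coordinate-wise operations, its iteration is

$$\mathbf m_t=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\quad \mathbf v_t=\sqrt{\beta_2\mathbf m_t^2+(1-\beta_2)(\mathbf g_t-\mathbf m_t)^2},\quad \boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta_t\frac{\mathbf m_t}{\mathbf v_t+\epsilon}.\tag{1}$$

As in the original analysis, there is no weight decay. For an objective $f:\mathbb R^d\to\mathbb R$, write

$$M_T=\min_{1\le t\le T}\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2,\qquad \Delta_T=f(\boldsymbol\theta_0)-\mathbb E f(\boldsymbol\theta_T).$$

The main result of Anonymous (2026, Theorem 4.3) is that the schedules $\eta_t=\eta t^{-3/4}$ and $1-\beta_{1,t}=t^{-1/2}$ give

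$$M_T\le\mathcal O\left(\frac{2\Delta_T}{T^{1/4}}+\frac{8L^2\eta^2d}{\beta_2T^{1/4}}+\frac{\sigma^2}{T^{1/4}}+\frac{d\ln T}{\beta_2T^{1/4}}+\frac{Ld}{\beta_2T^{3/4}}\right),\tag{2}$$

with no polynomial dependence on $1/\epsilon$. Here $L$ is the smoothness parameter and $\sigma^2$ bounds the noise variance.

The original proof, the only one we know for Lova, starts from the descent lemma and applies Young's inequality twice with time-dependent weights. It then unrolls a recursion for the momentum error, bounds the resulting sums by exponential integrals, integrates by parts, and optimizes three exponents.

In this paper, we replace these steps by a bound on a single scalar $r_t$, which controls the distance from $\mathbf m_t$ to every gradient on the segment from $\boldsymbol\theta_{t-1}$ to $\boldsymbol\theta_t$. The contributions are the following.

- We give a short proof of the $\epsilon$-free rate for the same algorithm, schedules and assumptions (Theorem 4.1). It holds for every $T$, $\eta$ and $\beta_2$, and the coefficient of $\ln T$ is linear in $L$ and $\sigma$.
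- By splitting one sum, we obtain (2) term by term, even without its factor $\ln T$ and its last term. The constant is logarithmic in $1/\epsilon$ (Corollary 4.3).
- We show that the hidden constant in (2) cannot be independent of both $L$ and $\epsilon$ (Proposition 4.5). The convergence proof does not use this example.

Section 2 compares the argument with earlier ones. Section 3 introduces the radius, Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 RELATED WORKS

The shortest proofs we know for comparable methods come from two lines of work.

**Connection to adaptive gradient methods.** Guo et al. (2021) give a concise analysis of Adam-type methods by adding a variance recursion to a descent lemma and telescoping. Their constants and step-size conditions involve an upper bound on the reciprocal of the denominator, which for Lova is $1/\epsilon$. Peng et al. (2025) treat Adam as a sign method with bounded updates, and their rates involve a lower bound on the update magnitudes or their expectations. We use the observation of Anonymous (2026) that $\mathbf v_t^2\ge\beta_2\mathbf m_t^2$, together with their upper bound on the denominator, so neither restriction arises.

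**Connection to normalized and sign-based optimizers.** The principle that bounded steps let momentum track the gradient underlies the work of Mokhtari et al. (2020) and Cutkosky & Mehta (2020), and we borrow it. The latter unroll the error into noise and drift, with parameters of order $T^{-3/4}$ and $T^{-1/2}$. Hübler et al. (2024) analyze normalized SGD with the decaying schedules used here, and Jiang et al. (2025) treat sign updates with parameters fixed by the horizon.

The closest argument is that of Mokhtari et al. (2020), adapted to nonconvex problems by Pethick et al. (2025). It combines a descent inequality with a quadratic remainder, a mean-square error recursion obtained from a weighted Young inequality, and an induction that solves the recursion. We keep the induction but run it on the root mean square of $r_t$. The triangle inequality then handles the drift, and the mean value theorem gives descent with no separate remainder. Root-mean-square recursions are themselves familiar, for instance from Langevin sampling (Dalalyan & Karagulyan, 2019). The saving here comes from using one radius for tracking, descent and stationarity.

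## 3 METHODOLOGY

Fix $\boldsymbol\theta_0\in\mathbb R^d$ and let $\|\cdot\|$ be the Euclidean norm. We use the assumptions of Anonymous (2026), except that the noise need not be independent across steps.

**Assumption 3.1** (Smoothness). The gradient $\nabla f$ exists and is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 3.2** (Bounded variance). With $\mathcal F_{t-1}$ generated by $\mathbf g_1,\dots,\mathbf g_{t-1}$, the noise $\boldsymbol\xi_t=\mathbf g_t-\nabla f(\boldsymbol\theta_{t-1})$ satisfies $\mathbb E[\boldsymbol\xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\boldsymbol\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

**Assumption 3.3** (Bounded gradient). We have $\|\mathbf g_t\|\le G$ for $1\le t\le T$.

Throughout, we write

$$\mathbf u_t=\frac{\mathbf m_t}{\mathbf v_t+\epsilon},\qquad R=\sqrt{d/\beta_2},\qquad V=2G+\epsilon,\qquad K=\max\{2\sigma,\,4L\eta R\}.$$

### 3.1 The Update Direction

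Averaging preserves the gradient bound, so $\|\mathbf m_t\|\le G$. Every coordinate therefore satisfies $\sqrt{\beta_2}\,|m_{t,i}|\le v_{t,i}\le2G$. Since $\langle\mathbf m_t,\mathbf u_t\rangle=\sum_i m_{t,i}^2/(v_{t,i}+\epsilon)$, we get

$$\|\mathbf u_t\|\le R,\qquad\|\mathbf m_t\|^2\le V\langle\mathbf m_t,\mathbf u_t\rangle.\tag{3}$$

### 3.2 The Tracking Radius

Step $t$ has length at most $R\eta_t$. By Assumption 3.1, every point $\mathbf y$ of the segment $[\boldsymbol\theta_{t-1},\boldsymbol\theta_t]$ satisfies

$$\|\mathbf m_t-\nabla f(\mathbf y)\|\le r_t:=\|\mathbf m_t-\nabla f(\boldsymbol\theta_{t-1})\|+LR\eta_t.\tag{4}$$

This is the only use of the Lipschitz condition. At $\mathbf y=\boldsymbol\theta_t$, it bounds the error inherited by the next step and compares $\nabla f(\boldsymbol\theta_t)$ with $\mathbf m_t$. At a mean value point, it bounds the change in $f$.

## 4 CONVERGENCE ANALYSIS

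The radius is at most $K(t+1)^{-1/4}$ in root mean square (Lemma A.1). Multiplied by the step length, it contributes an error of order $1/t$, and summing these errors gives the main theorem.

**Theorem 4.1** (Nonconvex setting). *Let $f$ be bounded below and let Assumptions 3.1–3.3 hold. Run (1) with $\eta_t=\eta t^{-3/4}$ and $1-\beta_{1,t}=t^{-1/2}$, where $\eta>0$, $\epsilon>0$ and $\beta_2\in(0,1)$ are arbitrary. Then, for every $T\ge1$,*

$$M_T\le\frac{2V\Delta_T/\eta+10K^2+2VRK(1+\ln T)}{T^{1/4}}.\tag{5}$$

*Remark 4.2.* Since $\Delta_T\le f(\boldsymbol\theta_0)-\inf f$, the rate is $\mathcal O(T^{-1/4}\ln T)$, and $\epsilon$ enters only through $V=2G+\epsilon$. Moreover,

$$K^2\le4\sigma^2+16L^2\eta^2d/\beta_2,\qquad RK\le(2\sigma+4L\eta)\,d/\beta_2.$$

Thus (5) gives (2) for $T\ge2$, with constants independent of $T$, $d$, $\beta_2$ and $\epsilon\in(0,1]$.

The coefficient of $\ln T$ involves $L$ and $\sigma$, as it does in the original proof. In Equation (4) of Anonymous (2026), the terms in $L^2$, $\sigma^2$ and $d/\beta_2$ all produce harmonic sums, although (2) displays only one logarithm. The next result removes $L$ and $\sigma$ from the hidden constants.

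**Corollary 4.3** (Termwise form). *In the setting of Theorem 4.1, let $N=\lceil(V/\epsilon)^4\rceil$ and $C=18+2V(1+\ln N)$. Then*

$$M_T\le\frac{4V\Delta_T}{\eta T^{1/4}}+\frac{C}{T^{1/4}}\left(\frac{16L^2\eta^2d}{\beta_2}+4\sigma^2+\frac d{\beta_2}\right).$$

*Remark 4.4.* For $T\ge2$, this implies (2) term by term. The constants depend only on $G$, $\eta$ and $\epsilon$, and grow at most logarithmically as $\epsilon\to0$.

We have now obtained (2) with constants free of $\epsilon$, and also with constants free of $L$. No proof can give both at once.

**Proposition 4.5** (Sharpness). *Fix $\beta_2\in(0,1)$ and $d=\eta=1$, and use the schedules of Theorem 4.1. There are $G,L_0,c>0$, depending only on $\beta_2$, with the following property. For every $L\ge L_0$, every sufficiently large $T$ and every $0<\epsilon\le1/T$, some bounded $f$ and gradient oracle satisfy Assumptions 3.1–3.3, with $\sigma=G$ and independent noise, and give*

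$$\Delta_T=0,\qquad M_T\ge\frac{cL\ln T}{T^{1/4}}.$$

*Remark 4.6.* If (2) held with constants independent of $L$ and $\epsilon$, these instances would give $cL\ln T\le C'(L^2+\ln T)$ for a fixed $C'$. This fails when $L>C'/c$ and $T\to\infty$. The term $L\ln T$ in (5) is therefore of the right order for a bound that is uniform in $\epsilon$.

## 5 CONCLUSION

The nonconvex guarantee for Lova follows from two bounds on its update and one bound on the momentum error along each step. The proof of Theorem 4.1 uses the denominator only through (3), so it applies to any $\mathcal F_t$-measurable direction $\mathbf u_t$ with those two properties. Like the original theorem, it assumes bounded stochastic gradients and a momentum parameter tending to one. It does not cover constant $\beta_1$ or weight decay.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been checked with a proof assistant.

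## A APPENDIX

The whole proof of the main theorem consists of (3), (4) and the next two arguments.

**Lemma A.1.** *In the setting of Theorem 4.1, $\mathbb E\,r_t^2\le K^2/\sqrt{t+1}$ for $1\le t\le T$.*

*Proof.* We use induction on $t$. With $a=t^{-1/2}\in(0,1]$,

$$\mathbf m_t-\nabla f(\boldsymbol\theta_{t-1})=(1-a)\big(\mathbf m_{t-1}-\nabla f(\boldsymbol\theta_{t-1})\big)+a\boldsymbol\xi_t.$$

The first term on the right has mean square at most $(1-a)^2K^2a$. For $t=1$ it vanishes, and for $t\ge2$ this follows from (4) at step $t-1$ and the induction hypothesis. It is also $\mathcal F_{t-1}$-measurable, hence orthogonal to $\boldsymbol\xi_t$ in mean square. Using $\sigma\le K/2$ and then $a^2\le a$,

$$\mathbb E\|\mathbf m_t-\nabla f(\boldsymbol\theta_{t-1})\|^2\le K^2a\left[(1-a)^2+\frac a4\right]\le K^2a\left(1-\frac a2\right)^2.$$

Since $LR\eta_t\le Ka^{3/2}/4$, the triangle inequality for root mean squares gives

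$$\sqrt{\mathbb E\,r_t^2}\le K\sqrt a\left(1-\frac a2+\frac a4\right)=Kt^{-1/4}\left(1-\frac a4\right)\le K(t+1)^{-1/4}.$$

The last step holds because $(1-a/4)^4(1+1/t)\le e^{-a+a^2}\le1$. □

**Proof of Theorem 4.1.** By the mean value theorem and (4), for some $\mathbf y\in[\boldsymbol\theta_{t-1},\boldsymbol\theta_t]$,

$$f(\boldsymbol\theta_{t-1})-f(\boldsymbol\theta_t)=\eta_t\langle\nabla f(\mathbf y),\mathbf u_t\rangle\ge\eta_t\big(\langle\mathbf m_t,\mathbf u_t\rangle-r_t\|\mathbf u_t\|\big).$$

Sum over $t$, take expectations and divide by $\eta$:

$$S:=\sum_{t=1}^Tt^{-3/4}\,\mathbb E\langle\mathbf m_t,\mathbf u_t\rangle\le\frac{\Delta_T}\eta+\sum_{t=1}^Tt^{-3/4}\,\mathbb E\big[r_t\|\mathbf u_t\|\big].\tag{6}$$

By (3) and Lemma A.1, the $t$-th term of the last sum is at most $RK/t$. Hence $S\le\Delta_T/\eta+RK(1+\ln T)$.

Finally, (4) and (3) give $\|\nabla f(\boldsymbol\theta_t)\|^2\le(\|\mathbf m_t\|+r_t)^2\le2V\langle\mathbf m_t,\mathbf u_t\rangle+2r_t^2$. Therefore

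$$T^{1/4}M_T\le\sum_{t=1}^Tt^{-3/4}\,\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2\le2VS+2K^2\sum_{t\ge1}t^{-5/4}\le2VS+10K^2.\tag{7}$$

Inserting the bound on $S$ gives (5). □

**Proof of Corollary 4.3.** Since $\langle\mathbf m_t,\mathbf u_t\rangle=\sum_i(v_{t,i}+\epsilon)u_{t,i}^2\ge\epsilon\|\mathbf u_t\|^2$, we have

$$r_t\|\mathbf u_t\|\le\frac12\langle\mathbf m_t,\mathbf u_t\rangle+\frac{r_t^2}{2\epsilon}.$$

Use this in (6) for $t>N$, and keep the bound $RK/t$ for $t\le N$. As $\sum_{t>N}t^{-5/4}\le4N^{-1/4}\le4\epsilon/V$, we obtain

$$S\le\frac{\Delta_T}\eta+RK(1+\ln N)+\frac S2+\frac{2K^2}V.$$

Then (7) gives $T^{1/4}M_T\le4V\Delta_T/\eta+4VRK(1+\ln N)+18K^2$. The claim follows from $2RK\le R^2+K^2$ and $K^2\le4\sigma^2+16L^2\eta^2R^2$. □

**Proof of Proposition 4.5.** Only the first gradient will be random. It sends the iterates down a long ramp with probability $p$, and otherwise along a path on which $f$ rises by order $L\ln T$. Prescribing a path and interpolating the derivative is a standard device (Cartis et al., 2010). Hübler et al. (2024, Lemma 7) also use a rise in $f$ to pay for a long ramp. Implied constants below depend only on $\beta_2$ unless a subscript indicates otherwise.

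*A periodic profile.* Let $P_0(\varphi)=2+\sin\varphi+\frac14\sin2\varphi\ge\frac34$. For $k\ge1$, set

$$P(s)=P_0(ks),\qquad U=\frac{P}{\sqrt{\beta_2P^2+(1-\beta_2)(P')^2}},\qquad W=(P+P')U.$$

We have $|W|\le P\,\big(\beta_2^{-1/2}+(1-\beta_2)^{-1/2}\big)$. By dominated convergence in the variable $\varphi=ks$, the mean of $W$ over a period tends to the mean of $P_0\operatorname{sign}(P_0')/\sqrt{1-\beta_2}$ as $k\to\infty$.

The function $P_0-2$ is odd. The derivative $P_0'=\cos^2\varphi+\cos\varphi-\frac12$ is even, and it is at most $-\frac12$ when $\cos\varphi\le0$, so it is negative on more than half of a period. The limit is therefore negative. Fix $k$ such that $W$ has mean $-w<0$.

*The rising path.* For $\lambda\ge1$, put $A_t=\lambda(t+\lambda^4)^{-1/4}$, $s_t=2\sqrt t$ and $\mu_t=A_tP(s_t)$ for $t\ge0$. For $t\ge1$, define

$$\gamma_t=\mu_t+(\sqrt t-1)(\mu_t-\mu_{t-1}),\qquad h_t=\frac{t^{-3/4}\mu_t}{\sqrt{\beta_2\mu_t^2+(1-\beta_2)(\gamma_t-\mu_t)^2}+\epsilon}.$$

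Then $\mu_t=\beta_{1,t}\mu_{t-1}+(1-\beta_{1,t})\gamma_t$. As $\beta_{1,1}=0$, the gradients $-\gamma_t$ produce the momenta $-\mu_t$ and the steps $+h_t$.

We have $(t+1)^{-1/4}\le A_t\le\min\{1,\lambda t^{-1/4}\}$, so $\epsilon/A_t=\mathcal O(t^{-1/2})$ for $t\le T$. Also $A_{t-1}/A_t=1+\mathcal O(1/t)$ and $s_t-s_{t-1}=t^{-1/2}+\mathcal O(t^{-3/2})$. Taylor's formula now gives

$$\gamma_t=A_t\big[(P+P')(s_t)+\mathcal O(t^{-1/2})\big],\qquad h_t=t^{-3/4}\big[U(s_t)+\mathcal O(t^{-1/2})\big],\tag{8}$$

the second for $t\le T$. In particular, $|\gamma_t|\le G$ for some $G\ge1$ depending only on $\beta_2$. For $t\le T$, the denominator of $h_t$ is $\mathcal O(A_t)$ and $\mu_t\ge\frac34A_t$, so $t^{-3/4}=\mathcal O(h_t)$. Consequently,

$$|\gamma_{t+1}-\gamma_t|=\mathcal O(A_tt^{-1/2})=\mathcal O(\lambda h_t).\tag{9}$$

*The instance.* Let $\theta_0=0$, $x_t=h_1+\dots+h_t$, $D=4T^{1/4}/\sqrt{\beta_2}$ and $p\in[0,1]$. Set $f(0)=0$. Let $f'$ be continuous, vanish outside $(-D-1,x_T+1)$, and interpolate linearly between these endpoints and the values

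$$f'(-D)=f'(-\tfrac12)=1,\qquad f'(0)=p-(1-p)\gamma_1,\qquad f'(x_t)=-\gamma_{t+1}\quad(1\le t\le T).$$

Then $f$ is bounded and $|f'|\le G$. By (9) and $1/h_1=\mathcal O(1)$, the derivative $f'$ is $L_0\lambda$-Lipschitz for some $L_0$ depending only on $\beta_2$. Take $\lambda=L/L_0$.

Let $g_1=1$ with probability $p$ and $g_1=-\gamma_1$ otherwise, and let all later gradients be exact. The noise is independent across steps, and Assumptions 3.1–3.3 hold with $\sigma=G$.

*The two outcomes.* If $g_1=1$, induction gives $m_t=g_t=1$ and

$$\theta_t=-\frac1{\sqrt{\beta_2}+\epsilon}\sum_{j=1}^tj^{-3/4}\in[-D,-\tfrac12]\qquad(1\le t\le T).$$

On this outcome $f'(\theta_t)=1$ throughout and $f(\theta_T)\ge-GD$. In particular, $M_T\ge p$.

Otherwise $\theta_t=x_t$ for all $t\le T$. By (8) and $t^{-3/4}A_t=\lambda/t+\mathcal O_\lambda(t^{-2})$, for $2\le t\le T$,

$$f(x_t)-f(x_{t-1})=-h_t\,\frac{\gamma_t+\gamma_{t+1}}2=-\frac{\lambda W(s_t)}t+\mathcal O_\lambda(t^{-3/2}).$$

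The function $t\mapsto W(2\sqrt t)/t$ has derivative $\mathcal O(t^{-3/2})$, and $W+w$ has a bounded primitive. Comparison with an integral and integration by parts give

$$\sum_{t=2}^T\frac{W(s_t)}t=2\int_2^{2\sqrt T}\frac{W(s)}s\,\mathrm ds+\mathcal O(1)=-w\ln T+\mathcal O(1).$$

Thus $f(x_T)=w\lambda\ln T+\mathcal O_\lambda(1)$, uniformly in $p$ and $\epsilon$, and

$$\Delta_T\le pGD-(1-p)\,w\lambda\ln T+\mathcal O_\lambda(1).$$

Let $p_0=w\lambda\ln T/(2GD)$. For large $T$, we have $p_0\le\frac14$, and $\Delta_T<0$ at $p=p_0$. At $p=1$, we have $f'=1$ on $[-D,0]$, so $\Delta_T>0$. Since $\Delta_T$ is continuous in $p$, it vanishes at some $p\ge p_0$. For this choice,

$$M_T\ge p_0=\frac{w\sqrt{\beta_2}}{8GL_0}\cdot\frac{L\ln T}{T^{1/4}}.\qquad\square$$
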